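\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\Err}{Err}

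\title{\bfseries Dueling RL at Every Score Scale:\\ Near-Minimax Win-Rate Regret without the\\ Non-linearity Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for reinforcement learning from trajectory preferences typically grow polynomially with $\kappa$, the inverse of the smallest slope of the link function. This constant is exponential in the score range $R$ for the logistic link, and infinite for an annotator who never errs. We show that $\kappa$ can be replaced by a power of $\log R$ when regret is measured by the actual probability of losing a duel. For non-Markovian scores that are linear in $d$ trajectory features, and arbitrary known stochastic dynamics, we obtain regret $d^{1+\alpha}\sqrt T\,\mathrm{polylog}(RT)$ for every $\alpha>0$, with no additional term in $\kappa$. This nearly matches the $\Omega(d\sqrt T)$ lower bound. The result holds for every known link that is concave on the positive axis, covers noiseless comparisons with a margin, and extends to all score classes of bounded eluder dimension. Unknown tabular dynamics add $\tO(|\cS|\sqrt{|\cA|HT}+|\cS||\cA|H)$. Lower bounds show that a logarithm of $R$ is needed, that concavity cannot be dropped, and that no such guarantee exists for regret in expected score.
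\end{abstract}

\section{Introduction}

In preference-based reinforcement learning (PbRL), an agent runs two policies and is told which of the two trajectories was better. \citet{PSL} introduced a model of this problem in which a non-Markovian linear score generates the preferences through a logistic link. Their regret bounds are polynomial in the non-linearity constant $\kappa$, which is exponential in the range $R$ of the scores. The same constant appears throughout the later theory, where it is a recognized obstacle \citep{Zhan,Xie}.

This dependence has an odd consequence. Multiplying all scores by a large number makes the annotator more reliable, yet makes the guarantees exponentially worse. They say nothing about an annotator who always picks the better trajectory. With per-step rewards of constant size, they are exponential in the horizon.

In dueling bandits the learner can avoid the flat part of the link by comparing arms of similar score. Stochastic dynamics remove this option. The learner chooses only two \emph{distributions} over trajectories, and each sampled trajectory takes part in one comparison. Even two runs of the same policy usually have very different scores. Almost all duels may therefore be saturated, whatever the learner does. We ask how fast one can learn in this situation.

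\textbf{Problem Setup (informal).} In each of $T$ rounds the learner runs two history-dependent policies in a horizon-$H$ MDP, and observes both trajectories and one preference bit. The preference probability is a known function of the difference of two unknown scores. Regret is the total margin by which the best fixed policy would have won duels against the learner's policies. The corresponding target is the von Neumann winner, a randomized policy that no policy beats with probability above $1/2$ \citep{Dudik,Munos,Swamy}.

We find that saturation has almost no cost for this objective. Our contributions are the following.
\begin{enumerate}
\item For known dynamics and $d$-dimensional linear scores, we prove regret $\tO(d^{1+\alpha}\sqrt T)$ for every $\alpha>0$.\footnote{$\tO$ hides constants depending on $\alpha$ and fixed powers of the logarithms of $R,T,H,|\cS|,|\cA|,1/\delta$. For the logistic link, $\log R$ is of order $\log\log\kappa$.} For a general score class of eluder dimension $d_E$ and covering number $\cN$, the bound is $\tO(d_E^{1/2+\alpha}\sqrt{T\log\cN})$. Here $d_E$ is computed from score differences, without the link. The bounds are uniform over all links that are concave on the positive axis (Sec.~\ref{sec:known}).
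\item For unknown tabular dynamics, the extra regret is additive and does not depend on the score class (Sec.~\ref{sec:unknown}).
\item The dependence on $d$ and $T$ is optimal up to $d^\alpha$ and logarithms. A factor $\log R$ is needed already in dimension three. Without concavity, the regret can be exponential in $d$ (Sec.~\ref{sec:lower}).
\end{enumerate}
The main technical result is a decoupling inequality for duels between distributions, Theorem~\ref{thm:dec}, whose constant does not involve the slope of the link.

\textbf{Related Work.} For regret in expected score, \citet{WuSun} and \citet{Schlag} give randomized algorithms whose bounds have a factor $\sqrt\kappa$. \citet{ChenHIL} and \citet{WLJ} study general trajectory preferences, and the latter treat von Neumann winners. For general trajectory preferences, both use the eluder dimension of the class of \emph{preference probabilities}. The standard bound on that dimension for generalized linear models is polynomial in $\kappa$ \citep{RVR13}.

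For bandits, \citet{Faury} removed $\kappa$ from the leading term under logistic rewards. Under preference feedback, \citet{ChenExp} obtain sample complexity polynomial in $R$, \citet{BenYahmed} obtain regret $\tO(d\sqrt T+\kappa d^3)$, and \citet{ZhangSat} study saturation-insensitive bounds for general reward classes. In these works the learner selects the objects that are compared. We know of no earlier $\sqrt T$ bound, polynomial in $d$ and free of $\kappa$, for logistic preferences over stochastic trajectories.

Our algorithm is an instance of the estimation-to-decisions principle of \citet{DEC}, and is close to the min-max rule of \citet{SK} for contextual dueling bandits. What is new is the bound on the value of the min-max problem, which is a bound on an information ratio in the sense of \citet{RVR16}. Its proof starts from an idea of \citet{KLMZ}, who sort points by noiseless comparisons and use linear dependence among consecutive differences. Their learner can compare any two points of a pool, so it can sort them. Ours cannot, and most of our proof deals with this difference. We also borrow random pivots from \citet{ACN} and rounding with shared randomness from \citet{KT}.

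\section{Problem Setup}
\label{sec:setup}

\textbf{Notation.} The letters $c,C$ denote positive absolute constants, and $C_\alpha$ a constant depending only on $\alpha$. Their values may change between lines. We assume $T\ge2$, $R\ge1$ and $\delta\le1/2$, and set $L=\ln(4RT)$.

\textbf{RL Model.} The MDP $(\P,\cS,\cA,H,\rho)$ has finite state and action sets, transition kernel $\P(\cdot\mid s,a)$, horizon $H$ and a known initial distribution $\rho$. Let $\Gamma$ be the set of trajectories $(s_1,a_1,\dots,s_H,a_H)$, and $\Pi$ the finite set of deterministic history-dependent policies. A policy $\pi$ induces a distribution $\P^\pi$ on $\Gamma$. We denote trajectories by $\tau,x,y$.

\textbf{Preference modeling.} The learner knows a class $\cF$ of functions $\Gamma\to[-R,R]$ and a link $\psi:\R\to[-1,1]$. For $g\in\cF$ put $p_g(x,y)=\psi(g(x)-g(y))$.

\begin{assumption}[Realizable scores]\label{as:real}
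There is $f^*\in\cF$ with $\P(x\succ y)=\frac12(1+p_{f^*}(x,y))$ for all $x,y\in\Gamma$.
\end{assumption}

\begin{assumption}[Concave link]\label{as:link}
The link $\psi$ is odd, nondecreasing, $1$-Lipschitz, and concave on $[0,\infty)$.
\end{assumption}

No lower bound on the slope is assumed, and the Lipschitz constant only fixes the unit of the scores. Assumption~\ref{as:link} covers every comparison of scores perturbed by noise with a bounded, symmetric, unimodal density. It remains valid if a known fraction of the answers is replaced by coin flips. The model of \citet{PSL} has $\psi(z)=\tanh(z/2)$ and the \emph{linear class}
\[
\cF=\{\langle\phi(\cdot),\w\rangle:\|\w\|\le W\},\qquad \phi:\Gamma\to\R^d,\quad\|\phi\|\le B,\quad R=\max(1,WB).
\]

\textbf{Complexity of the score class.} Let $\cF_T\subseteq\cF$ be a $1/T$-cover of $\cF$ in the supremum norm, and let $\cN=|\cF_T|$. Let $\cU=\{g-f:g,f\in\cF\cup\{0\}\}$. For a pair $z=(x,y)$ write $u(z)=u(x)-u(y)$.

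\begin{definition}\label{def:D}
A sequence $(u_i,z_i)_{i\le n}$ in $\cU\times\Gamma^2$ is \emph{$k$-eluding} if for every $i$,
\[
|u_i(z_i)|\ge\frac1{2T^2}\qquad\text{and}\qquad\sum_{j<i}u_i(z_j)^2\le k\,u_i(z_i)^2 .
\]
We denote by $D\ge1$ a known upper bound on the length of $1$-eluding sequences.
\end{definition}

The quantity $D$ does not involve the link. The following standard facts are proved in Appendix~\ref{app:setup}.

\begin{lemma}\label{lem:D}
(a) For integer $k\ge1$, a $k$-eluding sequence has length at most $kD$.
(b) For the linear class, one can take $D=O(dL)$ and $\ln\cN=O(dL)$.
(c) In general one can take $D=O(d_EL)$, where $d_E\ge1$ bounds the eluder dimension \citep{RVR13} of $\{z\mapsto g(z):g\in\cF\cup\{0\}\}$ at scale $1/(4T^2)$.
\end{lemma}

\textbf{Objective.} In round $t$ the learner draws a pair $(\pi_t^1,\pi_t^2)$ from a distribution $Q_t$ of its choice. It observes independent trajectories $\tau_t^i\sim\P^{\pi_t^i}$ and a bit $o_t\in\{\pm1\}$ with mean $p_{f^*}(\tau_t^1,\tau_t^2)$. The probability that $\pi$ wins a duel against $\pi'$ is
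\[
\P(\pi\succ\pi')=\E_{x\sim\P^\pi,\,y\sim\P^{\pi'}}\,\P(x\succ y).
\]
We bound both the win-rate regret and the best-response regret of \citet{SK}:
\begin{align*}
\Reg_T&=\max_{\pi\in\Pi}\sum_{t=1}^T\frac{\P(\pi\succ\pi_t^1)+\P(\pi\succ\pi_t^2)-1}{2},\\
\BR_T&=\sum_{t=1}^T\max_{\pi\in\Pi}\E_{(\pi^1,\pi^2)\sim Q_t}\frac{\P(\pi\succ\pi^1)+\P(\pi\succ\pi^2)-1}{2}.
\end{align*}
The relation $\succ$ on policies can have cycles, as with nontransitive dice, so there may be no best deterministic policy.

\citet{PSL} use the same formula as $\Reg_T$, but define the preference between policies by applying the link to their \emph{expected} scores. The two definitions agree in deterministic MDPs. In stochastic MDPs, theirs depends on score gaps that duels barely reveal. The next claim, proved in Appendix~\ref{app:setup}, shows that our results require the actual win probability.

\begin{claim}\label{cl:score}
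Take the logistic link, $d=2$, $B=1$, $W=2r\ge2$ and $T\le e^{r/2}/2$. There is a known MDP in which every learner, for some $\w^*$, has expected regret $\Omega(T)$ both in expected score and in the preference regret of \citet{PSL}.
\end{claim}

\section{Preference-Based Learning with Known Model}
\label{sec:known}

\subsection{Online Estimation}
We predict preferences by exponential weights:
\begin{equation}\label{eq:phat}
\widehat p_t=\sum_{g\in\cF_T}q_t(g)\,p_g,\qquad q_t(g)\propto\exp\Big(-\frac18\sum_{l<t}\big(p_g(\tau_l^1,\tau_l^2)-o_l\big)^2\Big).
\end{equation}
Let $\E_t$ denote expectation given the first $t-1$ rounds. The usual guarantee holds (Appendix~\ref{app:regret}).

\begin{lemma}\label{lem:est}
With probability at least $1-\delta/4$,
$\sum_{t\le T}\E_t\big[(\widehat p_t-p_{f^*})^2(\tau_t^1,\tau_t^2)\big]\le C\ln(\cN/\delta)$.
\end{lemma}

\subsection{Algorithm and Analysis}
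In round $t$ the algorithm uses, for each policy $\pi$, a measure $m_t^\pi$ on $\Gamma$ of total mass at most one. Its missing mass is $b_t(\pi)=1-m_t^\pi(\Gamma)$. With a known model we take $m_t^\pi=\P^\pi$, so $b_t=0$. For a function $F$ on pairs, write
\[
F[\pi,\pi']_t=\sum_{x,y}m_t^\pi(x)\,m_t^{\pi'}(y)\,F(x,y).
\]

\begin{algorithm}[h]
\caption{Win-rate regret minimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} cover $\cF_T$, link $\psi$, parameter $\gamma>0$
\FOR{$t=1,\dots,T$}
\STATE Compute $\widehat p_t$ from \eqref{eq:phat}.
\STATE Let $Q_t$ be a symmetric distribution on $\Pi\times\Pi$ that minimizes
\[
\Phi_t(Q)=\max_{g\in\cF_T,\,\pi\in\Pi}\E_{(\pi^1,\pi^2)\sim Q}\Big[p_g[\pi,\pi^1]_t+b_t(\pi)-b_t(\pi^1)-\gamma\,(p_g-\widehat p_t)^2[\pi^1,\pi^2]_t\Big].
\]
\STATE Draw $(\pi_t^1,\pi_t^2)\sim Q_t$, run both policies, and observe $\tau_t^1,\tau_t^2,o_t$.
\ENDFOR
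\end{algorithmic}
\end{algorithm}

The rule asks that any score under which the learner is exploitable should disagree with the current prediction on the duels being played. The minimization is a linear program. It is exponentially large in general, and our guarantees are statistical.

\begin{theorem}\label{thm:known}
Let Assumptions~\ref{as:real} and~\ref{as:link} hold and let the dynamics be known. For every $\alpha\in(0,1]$, Algorithm~\ref{alg} with $\gamma$ as in Lemma~\ref{lem:regret} satisfies, with probability at least $1-\delta$,
\[
\max(\Reg_T,\BR_T)\le C_\alpha\,L^5\,D^{1/2+\alpha}\sqrt{T\ln(\cN/\delta)} .
\]
For the linear class this is at most $C_\alpha\,d^{1+\alpha}L^7\sqrt{T\ln(1/\delta)}$.
\end{theorem}

\begin{remark}[Noiseless annotators]
Suppose that the annotator always prefers the higher linear score and breaks ties by a fair coin. Suppose also that distinct scores differ by at least a known $\Delta>0$. After dividing the scores by $\Delta$, this is the link $\psi(z)=\max(-1,\min(1,z))$. The regret is then $d^{1+\alpha}\sqrt T\,\mathrm{polylog}(WBT/\Delta)$, which is polynomial in the number of bits of precision.
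\end{remark}

\subsection{Regret Analysis: Proof Sketch of Thm.~\ref{thm:known}}
For measures $\pi,\pi'$ on $\Gamma$, write $F[\pi,\pi']=\sum_{x,y}\pi(x)\pi'(y)F(x,y)$. The analysis rests on the following inequality.

\begin{theorem}[Decoupling]\label{thm:dec}
Let Assumption~\ref{as:link} hold and let $\alpha\in(0,1]$. Let $\lambda$ be a finitely supported distribution over pairs $(g,\pi)$, where $g\in\cF$ and $\pi$ belongs to an indexed family of measures on $\Gamma$ of mass at most one. Let $\lambda_\Pi$ be its second marginal, and put $V(x,y)=\Var_{g\sim\lambda}\,p_g(x,y)$. There is a symmetric coupling $Q$ of $\lambda_\Pi$ with itself such that
\[
\E_{(g,\pi)\sim\lambda}\,\E_{\pi'\sim\lambda_\Pi}\,p_g[\pi,\pi']\;\le\;K\sqrt{\E_{(\pi^1,\pi^2)\sim Q}V[\pi^1,\pi^2]}+\frac{CL}{T},
\qquad K=C_\alpha L^5D^{1/2+\alpha}.
\]
\end{theorem}

Regret depends only on the marginals of $Q$. The learner is thus free to correlate its two policies so as to make the duels informative, and the proof uses this freedom. By the minimax theorem, Theorem~\ref{thm:dec} gives $\Phi_t(Q_t)\le K^2/(4\gamma)+CL/T$. Summing over rounds gives the next lemma (Appendix~\ref{app:regret}), and Theorem~\ref{thm:known} is its case $b_t=0$.

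\begin{lemma}\label{lem:regret}
Let $\gamma=K\sqrt{T/\ln(\cN/\delta)}$. Outside an event of probability $\delta/2$, if $m_t^\pi\le\P^\pi$ pointwise for all $t$ and $\pi$, then
\[
\max(\Reg_T,\BR_T)\le CK\sqrt{T\ln(\cN/\delta)}+\sum_{t=1}^T\E_t\,b_t(\pi_t^1).
\]
\end{lemma}

We now outline the proof of Theorem~\ref{thm:dec}. The details are in Appendices~\ref{app:conv}--\ref{app:dec}.

\emph{Reduction to one ramp and one opponent.} Up to an error $1/T$, a concave link is a sum of $O(L)$ ramps. Each ramp is linear up to some scale and constant beyond twice that scale. Fix a ramp and an opposing trajectory $y$. Transport duality reduces the theorem to ruling out the following situation. Each hypothesis $g$ rates the trajectories of its own policy unusually well against $y$. Yet for \emph{every} two policies, two random hypotheses almost agree on a duel between them.

\emph{Reduction to orderings.} If many trajectories have nearly equal scores, duels among them fall in the linear part of the ramp, and a standard eluder argument applies. Otherwise the scores are spread out. Each hypothesis then ranks its own trajectories far beyond typical ones, while ordering typical trajectories almost as the other hypotheses do.

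\emph{A chain of consecutive differences.} Suppose that we could choose a point $x_i$ from the policy of each hypothesis $g_i$, and order the points so that each $g_i$ is monotone on all points except $x_i$. The increments of $g_i$ before $x_i$ would telescope, and their sum would be at most its jump at $x_i$. The consecutive pairs would form an eluding sequence, so there could be only about $D$ hypotheses.

\emph{Choosing the points.} Among $k$ independent points there are about $k^2$ pairs that may be misordered, and excluding all of these errors would give $K\approx D$. To reach $K\approx D^{1/2+\alpha}$, we choose the points with shared randomness along a tree of random pivots. Suppose that a policy keeps a fraction $r$ of its mass in a node. Ordering errors in that node can become $r^{-2}$ times more likely. However, the surviving nodes span only about a fraction $r$ of the range of log-scores, so the squared size of an error shrinks by $r^2$. These two effects cancel.

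\section{Unknown Model: Algorithm and Analysis}
\label{sec:unknown}

\textbf{Algorithm description.} We run Algorithm~\ref{alg} with an entrywise lower confidence bound on the kernel. Let $N_t(s,a)$ count the transitions observed from $(s,a)$ before round $t$, and let $\widehat\P_t$ be the empirical kernel. Put $L'=\ln(16|\cS|^2|\cA|HT/\delta)$ and
\[
\underline\P_t(s'\mid s,a)=\min\Big\{p\ge0:\ \widehat\P_t(s'\mid s,a)\le p+\sqrt{\frac{2pL'}{N_t(s,a)}}+\frac{L'}{N_t(s,a)}\Big\},
\]
with $\underline\P_t(\cdot\mid s,a)=0$ if $N_t(s,a)=0$. Let $m_t^\pi$ be the trajectory measure of $\pi$ under this substochastic kernel.

With high probability, this choice never overstates the information in a duel. Errors in the dynamics then enter only through the missing mass, and are not multiplied by $\gamma$.

\begin{theorem}\label{thm:unknown}
Let Assumptions~\ref{as:real} and~\ref{as:link} hold. For every $\alpha\in(0,1]$, with probability at least $1-\delta$, this algorithm satisfies
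\[
\max(\Reg_T,\BR_T)\le C_\alpha L^5D^{1/2+\alpha}\sqrt{T\ln(\cN/\delta)}+C|\cS|\sqrt{|\cA|HTL'}+C|\cS||\cA|HL' .
\]
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Let $\bar\pi$ be the average of the marginals of $Q_1,\dots,Q_T$. Then $\max_\pi\P(\pi\succ\bar\pi)\le1/2+\BR_T/T$, which gives the following.

\begin{corollary}
For the linear class, after
$\tO\big((d^{2+2\alpha}+|\cS|^2|\cA|H)/\epsilon^2\big)$
duels, with probability at least $1-\delta$ no policy beats $\bar\pi$ with probability above $1/2+\epsilon$.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
In each case below there are a known deterministic MDP and features with $B=1$ such that every learner satisfies the stated bound for some $\w^*$ with $\|\w^*\|\le W$.
\begin{enumerate}
\item[(a)] For the logistic link, $W\ge1$ and $T\ge d^2$: $\ \E\,\Reg_T\ge d\sqrt T/32$.
\item[(b)] For the logistic link, $d=3$ and $W\ge C$: $\ \E\,\Reg_T\ge c\min(T,\ln W)$.
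\item[(c)] For $W=1$, $d\ge C$, and a link that satisfies all of Assumption~\ref{as:link} except concavity: $\ \E\,\Reg_T\ge c\min(T,e^{cd})$.
\end{enumerate}
\end{theorem}

The rate in (a) is known for linear dueling bandits \citep{LZG}, and (b) adapts a construction of \citet{KLMZ}. Appendix~\ref{app:lower} gives short proofs of all three parts.

\section{Discussions and Future Scopes}

For known dynamics, the minimax win-rate regret of linear dueling RL with the logistic link lies between $cd\sqrt T$ and $C_\alpha d^{1+\alpha}\sqrt T\,\mathrm{polylog}(RT)$ once $T\ge d^2$. The same upper bound holds for every concave link. Saturation can make expected scores exponentially hard to learn, but it has little effect on the cost of finding a policy that cannot be beaten.

Several questions remain. We do not know whether the factor $d^\alpha$ can be removed, or which power of $\log R$ is correct. We have not optimized the term due to unknown dynamics. Our proof needs a known link, because it splits all hypotheses along the same ramps. Finally, Theorem~\ref{thm:dec} makes no assumption on the dynamics, so it may be useful beyond tabular MDPs and in the design of oracle-efficient algorithms.

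\appendix

\section{Appendix for Section~\ref{sec:setup}}
\label{app:setup}

\subsection{Proof of Lemma~\ref{lem:D}}
(a) Place the elements, in order, into $k$ bins. Element $i$ goes to the bin whose current members have the smallest sum $\sum_j u_i(z_j)^2$. This sum is at most $u_i(z_i)^2$, so every bin is $1$-eluding.

(b) Identify $u_i$ with a vector of norm at most $2W$, and $z_i$ with its feature difference. Let $\mathbf V_i=(4WT^2)^{-2}\mathbf I+\sum_{j<i}z_jz_j^\top$. In a $1$-eluding sequence $\|u_i\|_{\mathbf V_i}^2\le2u_i(z_i)^2$, so $\|z_i\|^2_{\mathbf V_i^{-1}}\ge1/2$ by Cauchy--Schwarz. Comparing determinant and trace gives $(3/2)^n\le(1+64nR^2T^4/d)^d$, hence $n=O(dL)$. The covering bound is the usual volume estimate.

(c) Split a $1$-eluding sequence into $O(L)$ groups, on each of which $|u_i(z_i)|\in(a,2a]$ for some $a\ge1/(4T^2)$. Split each group into four bins as in (a). Within a bin, $\sum_{j<i}u_i(z_j)^2\le a^2<u_i(z_i)^2$. So each element is $a$-independent of its predecessors, and the bin has at most $d_E$ elements. \qed

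\subsection{Proof of Claim~\ref{cl:score}}
One action leads to the features $(1,0)$ and $(-1,0)$ with equal probability. The other leads to $(0,1)$. Let $\w^*=(r,\pm r/2)$. The sign determines which action has the larger expected score, and the gap is $r/2$. Changing the sign changes every preference probability by at most $e^{-r/2}$. The two laws of the history are therefore within total variation $1/2$. Under a random sign, each selected policy is the worse one with probability at least $1/4$. Each such choice costs at least a constant in both regret notions. \qed

\section{Appendix for Section~\ref{sec:known}}

\subsection{Proofs of Lemmas~\ref{lem:est} and~\ref{lem:regret}}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Evaluate all functions at $(\tau_t^1,\tau_t^2)$. Put $X_t=(\widehat p_t-o_t)^2-(p_{f^*}-o_t)^2$ and $e_t=\E_t(\widehat p_t-p_{f^*})^2$. The square loss on $[-1,1]$ is $1/8$-exp-concave, so \eqref{eq:phat} has regret at most $8\ln\cN$ against every member of $\cF_T$ \citep[Sec.~3.3]{CBL}. Some $f\in\cF_T$ has $|p_f-p_{f^*}|\le2/T$. Hence $\sum_tX_t\le8\ln\cN+8$.

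We have $\E_tX_t=e_t$, $|X_t|\le4$ and $\E_tX_t^2\le16e_t$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\E_te^{-X_t/32}\le e^{-e_t/64}$. By Markov's inequality, $\sum_te_t\le2\sum_tX_t+64\ln(4/\delta)$ with probability at least $1-\delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
The expression maximized in $\Phi_t$ is linear in $Q$. By the minimax theorem, to bound $\Phi_t(Q_t)$ it suffices to find a good $Q$ for each distribution $\lambda$ of $(g,\pi)$. Take the coupling of Theorem~\ref{thm:dec}, applied to the measures $m_t^\pi$, and let $\iota=\E_QV[\pi^1,\pi^2]_t$. The terms in $b_t$ cancel, because $\pi$ and $\pi^1$ have the same law. Also $\E_g(p_g-\widehat p_t)^2\ge V$ pointwise. Thus
\[
\Phi_t(Q_t)\le\sup_{\iota\ge0}\big(K\sqrt\iota-\gamma\iota\big)+\frac{CL}T=\frac{K^2}{4\gamma}+\frac{CL}T .
\]
Let $f$ be as in the previous proof. If $m_t^\pi\le\P^\pi$ for all $\pi$, then
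\begin{align*}
2\P(\pi\succ\pi')-1&\le p_f[\pi,\pi']_t+b_t(\pi)+b_t(\pi')+2/T,\\
\E_{Q_t}(p_f-\widehat p_t)^2[\pi^1,\pi^2]_t&\le2e_t+8/T^2 .
\end{align*}
Take $g=f$ in $\Phi_t$ and use the symmetry of $Q_t$ to obtain
\[
2\,\BR_T\le\frac{TK^2}{4\gamma}+CL+\gamma\Big(2\sum_te_t+\frac8T\Big)+2\sum_t\E_tb_t(\pi_t^1).
\]
Lemma~\ref{lem:est} and the choice of $\gamma$ give the bound on $\BR_T$.

For $v\in[-R,R]$ let $Y_t(v)=\frac12\sum_{i=1,2}\E_{y\sim\P^{\pi_t^i}}\psi(v-f^*(y))$. This function is $1$-Lipschitz and bounded by one. Azuma's inequality on a $1/T$-grid gives
\[
\sup_v\sum_t\big(Y_t(v)-\E_tY_t(v)\big)\le C\sqrt{T\ln(RT/\delta)}
\]
with probability at least $1-\delta/4$. Since $\Reg_T=\frac12\max_\pi\E_{x\sim\P^\pi}\sum_tY_t(f^*(x))$, it exceeds $\BR_T$ by at most this amount.
\end{proof}

\subsection{Conventions for the proof of Theorem~\ref{thm:dec}}
\label{app:conv}

Through Appendix~\ref{app:ramp}, fix a scale $h\ge1/T$ and a trajectory $y$. A \emph{score} means a function $\pm(g-g(y))/h$ with $g\in\cF$, using one common sign. Scores are bounded by $2RT$. By Lemma~\ref{lem:D}(a), if each $u_i$ is a score or a difference of two scores, then
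\begin{equation}\label{eq:elu}
|u_i(z_i)|\ge\frac1{2T}\ \text{ and }\ \sum_{j<i}u_i(z_j)^2\le k\,u_i(z_i)^2\ \text{ for all }i\le n\qquad\Longrightarrow\qquad n\le kD .
\end{equation}

A \emph{population} is a finitely supported distribution over pairs $(g,\pi)$, where $g$ is a score and $\pi$ is a probability measure on $\Gamma$, called a policy. Its mean policy is $\nu=\E\,\pi$. Unless stated otherwise, $g$ and $f$ denote independent draws from the first marginal, and they are independent of all sampled trajectories.

The following sampling form of the eluder argument is standard.

\begin{lemma}\label{lem:pair}
Let $(u,z)$ be random, where $u$ is a difference of two scores and $z$ is a pair. Let $z'$ have the law of $z$ and be independent of $u$. If $a\ge1/(2T)$ and $\Pr(|u(z)|\ge a)\ge p>0$, then $\E\min(1,u(z')^2/a^2)\ge p^2/(4D)$.
\end{lemma}
\begin{proof}
Call the expectation $e$, and draw $k=\lceil2D/p\rceil$ independent copies $(u_i,z_i)$. Keep $i$ if $|u_i(z_i)|\ge a$ and $\sum_{j<i}\min(1,u_i(z_j)^2/a^2)<1$. By \eqref{eq:elu}, at most $D$ indices are kept. By Markov's inequality, each is kept with probability at least $p-(k-1)e$. So $(k-1)e\ge p-D/k\ge p/2$, and $k-1\le2D/p$.
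\end{proof}

\subsection{The ordering lemma}

Define the amount by which $g$ reverses the order of $f$ on a pair:
\[
\rev_{g,f}(x,x')=|g(x)-g(x')|\cdot\one\big\{(g(x)-g(x'))(f(x)-f(x'))\le0\big\}.
\]

\begin{lemma}\label{lem:order}
Let $M\ge2$, $\eta>0$ and $\alpha\in(0,1]$. Suppose that a population satisfies the following.
\begin{enumerate}
\item[(O1)] For every member $(g,\pi)$, we have $g\le M/2$ on the support of $\pi$.
\item[(O2)] $\Pr(g(x)<M)\le\eta$ for $x\sim\nu$.
\item[(O3)] For every two policies $\pi,\pi'$ of the population, $\Pr(\rev_{g,f}(x,x')\ge1/2)\le\eta$ for independent $x\sim\pi$ and $x'\sim\pi'$.
\item[(O4)] There are functions $e_{g,f}\ge0$ with $\E\,e_{g,f}(x)^2\le\eta$ for $x\sim\nu$, such that on the support of $\nu$,
\[
\min\big(1/2,\rev_{g,f}(x,x')\big)\le M\big(e_{g,f}(x)+e_{g,f}(x')\big).
\]
\end{enumerate}
Then $1/\eta\le C_\alpha D^{1+\alpha}L^3$.
\end{lemma}

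\begin{proof}
Let $m=\lceil3/\alpha\rceil$. Let $N\ge3$ be an integer to be chosen at the end, and put $b=2^{N-2}$ and $p_0=(8N)^{-m}$.

\medskip\noindent\textbf{Step 1: a random tree.}
Attach an independent uniform label in $[0,1]$ to every sampled trajectory. Policies then become measures on $\Gamma\times[0,1]$. The \emph{$f$-order} sorts these points by $f$ and breaks ties by the label.

Level $0$ has one block, the whole space, which \emph{hosts} all policies. For $j=1,\dots,m$, build level $j$ as follows.
\begin{enumerate}
\item Draw a fresh score $f_j$ from the population, and a rate $r_j$ uniformly from $\{1,\frac12,\dots,2^{-(N-1)}\}$.
\item For each block $I$ of level $j-1$ that hosts a policy, let $\nu_I=\E[\pi(\cdot\mid I)\mid I\text{ hosts }\pi]$. Draw $b-1$ independent \emph{pivots} from $\nu_I$. They cut $I$, in the $f_j$-order, into $b$ children. Mark each child independently with probability $r_j$.
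\item A policy $\pi$ hosted by $I$ moves to the first marked child $I'$ with $\pi(I'\mid I)\ge r_j$. It dies if there is none.
\end{enumerate}
Write $I_j$ for the block that hosts $\pi$ at level $j$. A policy that survives all levels \emph{outputs} a point drawn from $\pi(\cdot\mid I_m)$. Leaves are ordered lexicographically. Put $\bar r_j=r_1\cdots r_j$, with $\bar r_0=1$. The tree has three properties.

\emph{(T1) We have $\pi(I_j)\ge\bar r_j$.} This is immediate from the rule for moving.

\emph{(T2) Every policy survives with probability at least $p_0$.} Fix a level and its pivots. For each possible rate $r$, let $n_r$ count the children with $\pi(I'\mid I)\in[r,2r)$. Children of conditional mass below $2^{-(N-1)}$ carry at most half the mass, so $\sum_rrn_r\ge1/4$. Also $rn_r\le1$. The policy therefore moves with probability at least $N^{-1}\sum_r(1-e^{-rn_r})\ge1/(8N)$.

\emph{(T3) Condition on $f_1,\dots,f_m$, on all levels before $j$, and on the pivots of level $j$. The law of the output of $\pi$, restricted to survival, is at most $\pi(\cdot\mid I_{j-1})$.} Indeed, given the pivots, $\pi$ moves from $I$ to $I'$ with probability at most
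\begin{equation}\label{eq:move}
\frac1N\sum_{r\le\pi(I'\mid I)}r\;\le\;\pi(I'\mid I),
\end{equation}
and (T3) follows by iterating over the levels.

The same iteration shows the following. If $\pi$ is drawn from the population, then for any $j$ and given $f_1,\dots,f_m$, a point drawn from $\pi(\cdot\mid I_j)$ has law at most $\nu$ on the event that $I_j$ exists. By the definition of $\nu_I$, this also holds for each pivot drawn in $I_j$.

\medskip\noindent\textbf{Step 2: a monotone approximation.}
Draw $g$ independently of the tree, and let
\[
G=\ln\big(\max(g,M)/M\big)\in[0,L].
\]
As a function of $g$, this is nondecreasing and $1/M$-Lipschitz.

Assign a closed interval $J(I)$ to each block. The root receives $[0,L]$. If $I$ has pivots $y_1,\dots,y_{b-1}$, listed in the $f_j$-order, cut $J(I)$ at the projections onto $J(I)$ of the running maxima $\max_{l\le i}G(y_l)$. Give the $b$ pieces to the children in order. Let $\bar G(x)$ be the left endpoint of the interval of the leaf containing $x$. Then $\bar G$ is nondecreasing in the order of the leaves.

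Let $x$ be an output, and compare the projections of $G(x)$ onto $J(I_{j-1})$ and onto $J(I_j)$. They differ by at most $|J(I_{j-1})|$. They also differ by at most the largest gap $|G(x)-G(y_i)|$ over the pivots $y_i$ for which $G$ strictly contradicts the $f_j$-order of $x$ and $y_i$. To see this, note that the projection can move up only as far as the $G$-value of some pivot preceding $x$. It can move down only as far as the $G$-value of the next pivot after $x$.

Let $\mathcal B_j$ be the event that $\rev_{g,f_j}(x,y_i)\ge1/2$ for some pivot $y_i$ of $I_{j-1}$. Outside $\mathcal B_j$, (O4) bounds each of the gaps above by $e_{g,f_j}(x)+e_{g,f_j}(y_i)$. Summing over levels,
\begin{equation}\label{eq:approx}
|G(x)-\bar G(x)|\le|J(I_m)|+\sum_{j=1}^m\Big(|J(I_{j-1})|\,\one_{\mathcal B_j}+e_{g,f_j}(x)+\max_ie_{g,f_j}(y_i)\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: the error is small.}
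Let $X_j$ be the sum of $|J(I)|/\bar r_j$ over the level-$j$ blocks that host a policy. Such a block must be marked, and each child is marked with probability $r_j$. Hence $\E X_j\le\E X_{j-1}\le L$. Call the tree \emph{flat for $g$} if $X_j\le8mL/p_0$ for all $j<m$. By Markov's inequality, this fails with probability at most $p_0/8$.

Draw $\pi$ from the population, independently of $g$ and the tree. Let $x$ be its output, and set
\[
\xi=\E\Big[\one\{\text{flat for }g,\ \pi\text{ survives}\}\,\min\big(1,|G(x)-\bar G(x)|\big)^2\Big].
\]
We bound the terms of \eqref{eq:approx} in turn.

\emph{Leaf length.} By \eqref{eq:move}, given $g$ and the pivots, a random policy hosted by $I$ moves to a child whose interval has expected length at most
\[
\sum_{I'}\nu_I(I')|J(I')|\le|J(I)|\max_{I'}\nu_I(I').
\]
Here death counts as length zero. The masses $\nu_I(I')$ are $b$ uniform spacings, whose expected maximum is $(1+\frac12+\dots+\frac1b)/b\le N/b$. Thus $\E[\one\{\pi\text{ survives}\}|J(I_m)|]\le L(N/b)^m$.

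\emph{Large reversals.} Condition on $\pi$ and the levels before $j$, which are independent of $g$ and $f_j$. By (T1), each pivot has law at most $1/\bar r_{j-1}$ times a mixture of policies, and it is independent of $g$ and $f_j$. By (T1) and (T3), given $g$, $f_j$ and the pivots, the output has law at most $\pi/\bar r_{j-1}$. So (O3) gives
\[
\Pr(\pi\text{ survives},\ \mathcal B_j)\le b\eta/\bar r_{j-1}^2 .
\]
On a flat tree, $|J(I_{j-1})|\le(8mL/p_0)\,\bar r_{j-1}$. The factors $\bar r_{j-1}$ cancel, and this term has second moment at most $(8mL/p_0)^2b\eta$ on the flat event.

\emph{Small reversals.} Given $g$ and $f_j$, the output and each pivot have law at most $\nu$. By (O4), the second moments of the last two terms at level $j$ sum to at most $b\eta$.

Using Cauchy--Schwarz and $\min(1,|J|)^2\le|J|$, we conclude that
\begin{equation}\label{eq:xi}
\xi\le(3m+1)\Big(L(N/b)^m+2m(8mL/p_0)^2\,b\eta\Big).
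\end{equation}

\medskip\noindent\textbf{Step 4: an eluding sequence.}
Let $k=\lceil2000D/p_0\rceil$. Draw $k$ independent members $(g_i,\pi_i)$, independently of the tree, and let the survivors output points $x_i$. Call $i$ \emph{good} if all of the following hold:
\begin{itemize}
\item $\pi_i$ survives, and the tree is flat for $g_i$;
\item $g_i(x_l)\ge M$ for all survivors $l\ne i$;
\item $\sum_l\min(1,|G_i(x_l)-\bar G_i(x_l)|)^2<1$, where the sum is over survivors $l\ne i$.
\end{itemize}
The score $g_i$ is independent of the tree and of the other outputs. By (T2), (T3), (O2) and Markov's inequality, $i$ is good with probability at least $\frac78p_0-k(\eta+\xi)$.

Suppose that $k(\eta+\xi)\le\frac38p_0$. Then some outcome has $n\ge1000D$ good indices. Renumber them $1,\dots,n$ in the order of their leaves, and put $z_i=(x_{i-1},x_i)$ for $i\ge2$.

Fix $i\ge2$. For $l<i$ we can write $g_i(x_l)=v_le^{\theta_l}$, where $v_l=Me^{\bar G_i(x_l)}$ is nondecreasing in $l$ and $\sum_l\theta_l^2<1$. Then $|g_i(x_l)-v_l|\le2|\theta_l|v_{i-1}$, and the increments of $v_l$ sum to at most $v_{i-1}$. The triangle inequality gives
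\[
\Big(\sum_{2\le l<i}g_i(z_l)^2\Big)^{1/2}\le5v_{i-1}.
\]
On the other hand, $g_i(x_i)\le M/2$ by (O1), while $g_i(x_{i-1})\ge M$. Hence
\[
g_i(z_i)\ge g_i(x_{i-1})/2\ge\max(1,v_{i-1}/6).
\]
Now \eqref{eq:elu} gives $n-1\le900D$, a contradiction. Therefore $k(\eta+\xi)>\frac38p_0$.

Choose the least $N\ge3$ with $k(3m+1)L(N/b)^m\le p_0/8$. This inequality holds as soon as $b^m\ge C_\alpha DLN^{3m}$. So $b\le C_\alpha(DL)^{2/m}$ and $N^{4m}\le C_\alpha(DL)^{1/m}$. By \eqref{eq:xi},
\[
\frac1\eta\le C_\alpha\frac{kbL^2}{p_0^3}\le C_\alpha DL^2\,bN^{4m}\le C_\alpha DL^2(DL)^{3/m}\le C_\alpha D^{1+\alpha}L^3.\qedhere
\]
\end{proof}

\subsection{A single ramp}
\label{app:ramp}

A \emph{ramp} is an odd, nondecreasing, $1$-Lipschitz function $\chi$ that is the identity on $[-1,1]$ and constant on $[2,\infty)$. Put
\[
\Delta_{g,f}(x,x')=\chi(g(x)-g(x'))-\chi(f(x)-f(x')).
\]

\begin{lemma}\label{lem:ramp}
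Let $\chi$ be a ramp, $t\in[1/T,1]$, $\epsilon>0$, $\alpha\in(0,1]$ and $r:\Gamma\to[-\chi(2),\chi(2)]$. Suppose that a population satisfies the following.
\begin{enumerate}
\item[(P1)] For every member $(g,\pi)$, we have $\chi(g(x))\ge r(x)+t$ on the support of $\pi$.
\item[(P2)] $\E(\chi(g(x))-r(x))^2\le\epsilon^2$ for $x\sim\nu$.
\item[(P3)] For every two policies $\pi,\pi'$ of the population, $\E\,\Delta_{g,f}(x,x')^2\le\epsilon^2$ for independent $x\sim\pi$ and $x'\sim\pi'$.
\end{enumerate}
Then $t\le K_0\epsilon$, where $K_0=C_\alpha D^{1/2+\alpha}L^2$.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon^2/t^2\ge\epsilon^2$. We may assume that $\eta$ is below a small absolute constant. Let
\[
\ell=\lceil\log_2(1/\eta)\rceil,\qquad a_+=\frac1{4000\ell},\qquad a_-=200\sqrt{\ell\eta}.
\]
Since $\eta$ is small, $a_-\le a_+$, and in particular $4\eta\le a_+^2/4$. We will show that
\begin{equation}\label{eq:goal}
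1/\eta\le C_\alpha\,\ell^6D^{1+\alpha}L^3 .
\end{equation}
As $\ell$ is logarithmic in $1/\eta$, this implies $1/\eta\le C_\alpha D^{1+2\alpha}L^4$, which is the claim.

For $x$ in the support of $\nu$, (P1) lets us choose $\zeta(x)\in(-2,2)$ with $\chi(\zeta(x))=r(x)+t/2$. By (P1), the Lipschitz property and (P2),
\begin{align}
&g\ge\zeta+t/2\quad\text{on the support of $\pi$, for every member }(g,\pi),\label{eq:own}\\
&\Pr\big(g(x)\ge\zeta(x)\big)\le4\eta\quad\text{for an independent }x\sim\nu.\label{eq:typ}
\end{align}
By averaging (P3), there is a fixed score $f_0$ such that $\Err(g):=\E_{x,x'\sim\nu}\Delta_{g,f_0}(x,x')^2$ satisfies $\E\,\Err(g)\le\epsilon^2$. The \emph{cells} are the level sets of $\lfloor4f_0\rfloor$. All masses below refer to $\nu$.

\medskip\noindent\textbf{Case 1: some cell has mass at least $a_+$.}
Draw a member $(g,\pi)$, a point $x\sim\pi$ and an independent $x'\sim\nu$. Let $u=g-f_0$. Let $z=(x,x')$ if both points lie in that cell, and $z=(y,y)$ otherwise.

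The points $x,x'$ are independent with law $\nu$. So with probability at least $a_+^2/2$, both lie in the cell and $(\zeta-f_0)(x)\ge(\zeta-f_0)(x')$. If also $g(x')<\zeta(x')$, then \eqref{eq:own} gives $u(z)\ge t/2$. By \eqref{eq:typ}, $\Pr(u(z)\ge t/2)\ge a_+^2/4$.

On any pair $z'$ inside a cell, $|f_0(z')|\le1/4$, and so $|\Delta_{g,f_0}(z')|\ge\min(3/4,|u(z')|)$. Hence an independent copy $z'$ of $z$ satisfies $\E\min(1,4u(z')^2/t^2)\le4\eta$. Lemma~\ref{lem:pair} gives $4\eta\ge a_+^4/(64D)$, which implies \eqref{eq:goal}.

\medskip\noindent\textbf{Case 2: every cell has mass below $a_+$.}
We construct a population to which Lemma~\ref{lem:order} applies.

\emph{Cells of comparable mass.} Class $0$ consists of the cells of mass at most $2a_-$. For $1\le i<\ell$, class $i$ consists of the cells of mass in $(2^ia_-,2^{i+1}a_-]$. These classes contain all cells, so some class $i$ has total mass at least $1/\ell$. Fix it, and put
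\[
a=2^ia_-\le a_+,\qquad n=\Big\lfloor\frac1{24\ell a}\Big\rfloor,\qquad M=\frac1{400\ell a}\ge10 .
\]
Go through the cells of this class in increasing order of $f_0$, and group them greedily into sets $U,V_0,V_1,\dots,V_{2n}$. The sets $U$ and $V_0$ have mass in $[\frac1{4\ell},\frac1{4\ell}+2a]$, and the others have mass in $[a,3a]$. The total mass needed is at most $1/\ell$.

\emph{Typical scores on $U$ are low.} Call $g$ \emph{accurate} if $\Err(g)\le128\ell\eta$ and $\nu(g\ge2)\le128\ell\eta$. By Markov's inequality and \eqref{eq:typ}, $g$ is inaccurate with probability at most $1/(16\ell)$.

Let $g$ be accurate, and let $\mu_j$ be a median of $g$ on $V_j$. The values of $f_0$ on $V_{j+2}$ exceed those on $V_j$ by at least $1/4$. If $\mu_{j+2}<\mu_j+1/8$, then $|\Delta_{g,f_0}|\ge1/8$ on a set of pairs of mass at least $a^2/4$. This would give $\Err(g)\ge a^2/256>128\ell\eta$. So $\mu_{j+2}\ge\mu_j+1/8$. Also $\mu_{2n}<2$, because $\nu(g\ge2)<a/2$. Therefore
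\[
\mu_0\le2-n/8\le-M-1 .
\]
A point of $U$ with $g>-M$ thus has $|\Delta_{g,f_0}|\ge1$ against at least half of $V_0$. It follows that
\begin{equation}\label{eq:low}
\nu\big(U\cap\{g>-M\}\big)\le8\ell\,\Err(g)\le1024\,\ell^2\eta .
\end{equation}

\emph{The new population.} Since $\E\,\pi(U)\ge1/(4\ell)$, we have $\pi(U)\ge1/(8\ell)$ with probability at least $1/(8\ell)$. Condition on the event that this holds and $g$ is accurate. This event has probability at least $1/(16\ell)$. Then replace each member $(g,\pi)$ by $(-g,\pi(\cdot\mid U))$.

Apart from the sign, the new law of the score is at most $16\ell$ times the old one. Each new policy is at most $8\ell$ times an old one, and the new mean policy is at most $128\ell^2\nu$. The sign does not affect $\rev$. We check the hypotheses of Lemma~\ref{lem:order} with $C\ell^6\eta$ in place of $\eta$.

(O1) holds because \eqref{eq:own} gives $-g<2\le M/2$. (O2) follows from \eqref{eq:low}. (O3) follows from (P3), because $\rev_{g,f}\ge1/2$ implies $|\Delta_{g,f}|\ge1/2$.

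It remains to check (O4). For class $0$, take $e_{g,f}\equiv1/M$, whose square is $O(\ell^3\eta)$. For any other class, every cell in $U$ has mass at least $a$. Let
\[
\bar\Delta_{g,f}(x)=\E_{x''\sim\nu}|\Delta_{g,f}(x,x'')|,
\]
with $\nu$ the old mean policy. Take $x,x'\in U$ with $g(x)>g(x')$ and $f(x)\le f(x')$, and put $v=\min(1/2,g(x)-g(x'))$. Consider
\[
\chi(g(x)-g(x''))-\chi(g(x')-g(x'')).
\]
This is nonnegative for all $x''$, while the same expression for $f$ is nonpositive. Its mean over $x''\sim\nu$ is therefore at most $\bar\Delta_{g,f}(x)+\bar\Delta_{g,f}(x')$.

The points $x''$ in the cell of $x$ with $|\Delta_{g,f_0}(x,x'')|\le1/4$ have mass at least $a-4\bar\Delta_{g,f_0}(x)$. They satisfy $|g(x)-g(x'')|\le1/2$, so for them the displayed expression is at least $v$. Since $v\le1/2$, we get
\[
av\le2\bar\Delta_{g,f_0}(x)+\bar\Delta_{g,f}(x)+\bar\Delta_{g,f}(x').
\]
As $1/a=400\ell M$, we may take $e_{g,f}=400\ell\,(2\bar\Delta_{g,f_0}+\bar\Delta_{g,f})$. Its second moment is $O(\ell^2\eta)$ in the old population, hence $O(\ell^6\eta)$ in the new one.

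Lemma~\ref{lem:order} now gives \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}
\label{app:dec}

Here $g$ again denotes an unscaled member of $\cF$. Let $\mu=\E_\lambda\pi$.

\textbf{The coupling.} Let $Q$ maximize $\E_QV[\pi^1,\pi^2]$ over the couplings of $\lambda_\Pi$ with itself, and call the maximum $\iota$. Since $V$ is symmetric, we can take $Q$ symmetric. The product coupling shows that $V[\mu,\mu]\le\iota$. Linear programming duality, after averaging the two dual potentials, gives numbers $a(\pi)$ with
\begin{equation}\label{eq:dual}
V[\pi,\pi']\le a(\pi)+a(\pi')\quad\text{for all }\pi,\pi'\text{ in the support},\qquad\E\,a(\pi)=\iota/2 .
\end{equation}
Taking $\pi'=\pi$ shows that $a\ge0$.

The function $\bar p=\E_\lambda p_g$ is antisymmetric, so $\bar p[\mu,\mu]=0$. The quantity to be bounded therefore equals $\E_\lambda(p_g-\bar p)[\pi,\mu]$. It vanishes if $\iota=0$, so assume $\iota>0$.

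\textbf{Splitting the link.} Only the values of $\psi$ on $[-2R,2R]$ matter, so we make $\psi$ constant beyond $2R$. Its right derivative $\psi'$ is nonincreasing on $[0,\infty)$. Let $h_i=2^i/T$, and let $n=O(L)$ be the first index with $h_n\ge2R$. For $0\le i<n$, let $\psi_i$ be the odd Lipschitz function with
\[
\psi_i'(z)=\psi'(\max(z,h_i))-\psi'(\max(z,h_{i+1})),\qquad z>0 .
\]
This derivative is constant up to $h_i$, nonincreasing, and zero beyond $2h_i$. So $\psi_i(z)=w_i\chi_i(z/h_i)$ for a ramp $\chi_i$, where $0\le w_i\le h_i\psi'(h_i)\le1$. The remainder $\psi-\sum_i\psi_i$ is nondecreasing and bounded by $1/T$, so it contributes at most $2/T$.

All pieces are nondecreasing, hence $|\psi_i(z)-\psi_i(z')|\le|\psi(z)-\psi(z')|$. Fix a piece with $w=w_i>0$ and drop its index. Put
\[
q_g(x,y)=\chi\Big(\frac{g(x)-g(y)}h\Big),\qquad r=\E_\lambda q_g .
\]
A variance is half the mean squared difference of two independent copies, so $\Var q_g\le V/w^2$ pointwise. Let $\epsilon^2=\iota/w^2$ and $\epsilon_y^2=\sum_x\mu(x)\Var q_g(x,y)$. Then $\sum_y\mu(y)\epsilon_y^2\le\epsilon^2$.

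\textbf{A tail bound.} Fix $y$ and $t\in[1/T,1]$. Let
\[
S_g=\{x:q_g(x,y)\ge r(x,y)+t\},\qquad\beta(t)=\E_\lambda\,\pi(S_g).
\]
We claim that
\begin{equation}\label{eq:tail}
\beta(t)\le\frac1T+\frac{6K_0L(\epsilon+\epsilon_y)}t .
\end{equation}
Assume $\beta=\beta(t)>1/T$. Since $\int_{\beta/2}^1\Pr(\pi(S_g)\ge\omega)\,d\omega\ge\beta/2$, there is $\omega>0$ such that $\theta=\Pr(\pi(S_g)\ge\omega)$ satisfies
\[
\theta\omega\ge\frac{\beta}{2\ln(2/\beta)}\ge\frac\beta{2L}.
\]
By \eqref{eq:dual} and Markov's inequality, the event $\{\pi(S_g)\ge\omega,\ a(\pi)\le\iota/\theta\}$ has probability at least $\theta/2$. Condition $\lambda$ on this event. Replace $g$ by $(g-g(y))/h$, and $\pi$ by its normalized restriction to $S_g$. The result is a population that satisfies (P1) with the function $r(\cdot,y)$.

In this population, the law of $g$ is at most $2/\theta$ times the old law, and the mean policy is at most $2\mu/(\theta\omega)$. So the left side of (P2) is at most $4\epsilon_y^2/(\theta\omega)^2$.

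Each new policy is at most $1/\omega$ times an old measure $\pi$ with $a(\pi)\le\iota/\theta$. For independent $g,f$ with a common law, $\E(q_g-q_f)^2\le2\E(q_g-r)^2$ pointwise. By \eqref{eq:dual}, the left side of (P3) is therefore at most
\[
2\cdot\frac2\theta\cdot\frac1{\omega^2}\cdot\frac{2\iota}{\theta w^2}=\frac{8\epsilon^2}{(\theta\omega)^2}.
\]
Lemma~\ref{lem:ramp} gives $t\le3K_0(\epsilon+\epsilon_y)/(\theta\omega)$, which proves \eqref{eq:tail}.

\textbf{Integration.} Since $q_g-r\le4$,
\[
\E_\lambda\sum_x\pi(x)(q_g-r)(x,y)\le\frac1T+\int_{1/T}^1\beta(t)\,dt+3\beta(1)\le\frac5T+CK_0L^2(\epsilon+\epsilon_y).
\]
Multiply by $w\mu(y)$ and sum over $y$. By Cauchy--Schwarz, $\sum_y\mu(y)\epsilon_y\le\epsilon$. This piece of the link thus contributes at most $5/T+CK_0L^2\sqrt\iota$. Summing over the $O(L)$ pieces proves the theorem, with $K=CK_0L^3$. \qed

\section{Appendix for Section~\ref{sec:unknown}}
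\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Apply Bernstein's inequality with a union bound over all triples $(s,a,s')$ and all counts up to $2HT$. With probability at least $1-\delta/4$, all entries with $N_t\ge1$ satisfy
\[
|\widehat\P_t-\P|\le\sqrt{2\P L'/N_t}+L'/N_t .
\]
On this event $0\le\P-\underline\P_t\le2\sqrt{2\P L'/N_t}+2L'/N_t$. In particular $m_t^\pi\le\P^\pi$ for all $\pi$. By Cauchy--Schwarz, the mass missing from one row satisfies
\[
\xi_t(s,a):=1-\sum_{s'}\underline\P_t(s'\mid s,a)\le\min\Big(1,\ 5\sqrt{|\cS|L'/N_t(s,a)}\Big).
\]
Adding up the mass lost at each step gives $b_t(\pi)\le\E_{\P^\pi}\sum_{h<H}\xi_t(s_h,a_h)$.

Let $Z_t\in[0,2H]$ be the sum of $\xi_t$ over the transitions observed in round $t$. Then $\E_tb_t(\pi_t^1)\le\E_tZ_t$. Since $\E_te^{-Z_t/(2H)}\le e^{-\E_tZ_t/(4H)}$, with probability at least $1-\delta/4$,
\[
\sum_t\E_tZ_t\le2\sum_tZ_t+4H\ln(4/\delta).
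\]
Each pair $(s,a)$ is visited at most $4H$ times during rounds with $N_t(s,a)<2H$. If its $n$-th visit occurs in a later round $t$, then $n\le2N_t(s,a)$. There are at most $2HT$ visits in total, so Cauchy--Schwarz gives
\[
\sum_tZ_t\le4H|\cS||\cA|+20|\cS|\sqrt{|\cA|HTL'} .
\]
Lemma~\ref{lem:regret} completes the proof.
\end{proof}

\section{Appendix for Section~\ref{sec:lower}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In all three constructions the dynamics are deterministic. Regret is then attained by the policy of highest score, and it is nonnegative in every round.

(a) Take one state, actions $\pm1$, horizon $H=d$ and $\phi(\tau)=(a_1,\dots,a_d)/\sqrt d$. Let the coordinates of $\w^*$ be independent and uniform on $\pm\frac14\sqrt{d/T}$, so that $\|\w^*\|\le1/4$. Flipping one coordinate changes each logit by at most $1/\sqrt T$. The KL divergence between the two laws of the history is then at most $1/8$, and their total variation distance is at most $1/4$. So each selected action has the wrong sign with probability at least $3/8$. A wrong sign adds $1/(2\sqrt T)$ to the score gap, and a gap $z\le1/2$ gives a winning margin of at least $z/6$. The expected regret is at least $T\cdot\frac38d\cdot\frac1{12\sqrt T}=d\sqrt T/32$.

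(b) Take $H=1$ and actions $0,1,\dots,n$, with $n\ge4$. Put $\phi(0)=0$, and $\phi(j)=16^{j-n}(1,j,j^2)/(2n^2)$ for $j\ge1$. For $1\le i\le n$, consider the score
\[
f_i(0)=0,\qquad f_i(j)=-n\,16^j\big((j-i)^2-\tfrac12\big)\quad(j\ge1).
\]
It is linear in $\phi$, with a parameter of norm $e^{O(n)}$. We can therefore take $n$ of order $\ln W$. Under $f_i$, action $i$ is best, and the other actions have scores that decrease with their index. All gaps are at least $8n$.

Consider the first $T_0=\min(T,\lfloor n/4\rfloor)$ rounds against an annotator who always prefers the smaller index and flips a coin on equal actions. The learner plays at most $n/2$ actions, so it misses a uniformly random $i$ with probability at least $1/2$. Outside an event of probability $ne^{-8n}$, the run under $f_i$ can be coupled to agree with this run until $i$ is played. Each round before then has regret at least $1/3$. The expected regret is $\Omega(T_0)$.

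(c) Take $H=1$, and $n=e^{\Omega(d)}$ actions whose features are unit vectors with pairwise inner products in $[-1/4,1/4]$. Let $\w^*$ be the feature of a uniformly random action $i$, and let
\[
\psi(z)=\mathrm{sign}(z)\min\big(1,\max(0,|z|-1/2)\big).
\]
Every duel that does not involve $i$ is a fair coin flip, while $i$ beats every other action with probability at least $5/8$. As in (b), the learner misses $i$ during the first $\min(T,\lfloor n/4\rfloor)$ rounds with probability at least $1/2$. Each of these rounds then has regret at least $1/8$.
\end{proof}

\end{document}
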